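\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\Csw}{C_U^{\mathrm{sw}}}

\begin{document}

\title{The Impact of Unlicensed Access on the Optimal Division of Licensed Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cellular service providers (SPs) split their licensed bandwidth between macro-cells and small-cells, and the small-cells compete with free WiFi. The resulting split depends on how much of the band each SP holds. We ask how a regulator should divide the band. We use the model of Chen, Berry, Honig and Subramanian, in which the SPs have a common technology and all users have the same $\alpha$-fair utility, $0<\alpha<1$. The benchmark is a planner who controls the licensed bandwidth but leaves WiFi free. Without WiFi every division attains this benchmark. With WiFi, whenever the planner would deploy small-cells, we show that a division attains it exactly when the largest SP holds one particular share, which exceeds $1/(1+\alpha)$. That SP then runs all of the small-cells. In the worst case, $N$ equal SPs realize exactly a fraction $1-\big(\frac{N-1-\alpha}{N-\alpha}\big)^2$ of the welfare gain that the planner obtains from WiFi. This yields the worst-case cost of every spectrum cap, and the best division for a regulator who knows only $\alpha$. We also determine the divisions for which additional WiFi capacity can reduce welfare.
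\end{abstract}

\section{Introduction}
A spectrum regulator influences a wireless market in two ways. It decides how much spectrum is unlicensed, and it decides, through auction rules, spectrum caps and merger reviews, how the licensed spectrum is divided among service providers (SPs). The first decision is hard to reverse once WiFi devices are deployed. The second is revisited often, usually with the aim of keeping several SPs of comparable size.

In a heterogeneous network (HetNet) the two decisions interact. Each SP splits its bandwidth between macro-cells, which mobile users need, and small-cells, which compete with WiFi for fixed users. Chen, Berry, Honig and Subramanian \cite{CBHS16} model this as a game among revenue-maximizing SPs whose users have $\alpha$-fair utilities. Without WiFi the equilibrium maximizes social welfare for any spectrum holdings \cite{CBHS13,CBHS15}, so the division is irrelevant. With WiFi the equilibrium is generally inefficient, even with many SPs \cite{CBHS16}. The regulator in \cite{CBHS16} responds by choosing the amount of unlicensed spectrum, and divides the remainder equally.

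Here we fix the unlicensed capacity and ask \emph{who should hold the licensed band}. We keep the model of \cite{CBHS16}: the SPs have a common technology, prices clear the market, and all users have the same utility $r^{1-\alpha}/(1-\alpha)$ for rate $r$, with $0<\alpha<1$. Our benchmark is the welfare-maximizing SP of \cite[Sec.~V]{CBHS16}, which we call the planner. It controls all of the licensed bandwidth, but cannot charge for WiFi or keep users off it. We obtain four results.

1. \emph{Effect of concentration:} We give a formula for the equilibrium under an arbitrary division. A more concentrated division, in the sense of majorization, puts at least as much bandwidth into small-cells. The planner's allocation is given by the formula for $N$ equal SPs evaluated at $N=1+\alpha$. Thus the best number of SPs lies strictly between one and two.

2. \emph{Optimal division:} This fractional number can be realized. Suppose that WiFi is present and that the planner would deploy small-cells. Then the market attains the benchmark if and only if the largest SP holds a specific share $\sigma^*>1/(1+\alpha)$. It does not matter how the rest is divided, and the other SPs offer macro-cell service only. In particular, no equilibrium with two or more small-cell operators is optimal.

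3. \emph{Equal divisions and spectrum caps:} We compare the welfare that WiFi adds in the market with the welfare that it adds under the planner. For $N$ equal SPs the worst-case ratio is exactly
\begin{equation}\label{eq:gamma}
\gamma_N=1-\Big(\frac{N-1-\alpha}{N-\alpha}\Big)^2 .
\end{equation}
If no SP may hold more than a share $c<1$, then the worst-case ratio of the best permitted division is $\gamma_{\lceil 1/c\rceil}$. A regulator who knows only $\alpha$ gets the best guarantee from a monopoly when $\alpha\le 1-1/\sqrt2$, and from an equal duopoly otherwise. That guarantee always exceeds $82\%$.

4. \emph{When free capacity is harmful:} Additional WiFi capacity, obtained at no cost in licensed bandwidth, reduces welfare for some user population if and only if $\alpha>1/2$ and the largest share exceeds $2\sqrt{\alpha+\alpha^4}-2\alpha^2$.

The closest work besides \cite{CBHS16} is \cite{CBHS17a,CBHS17b}, where a band restricted to small-cell use is added to the same HetNet model. Reference \cite{CBHS17a} finds the efficient divisions of such a band between two SPs, and lists spectrum caps as a topic for further study. Neither paper includes unlicensed access. In congestion models with no macro-/small-cell decision, \cite{Nguyen16} shows that adding unlicensed spectrum can reduce welfare, \cite{SHB13} compares assigning new spectrum to different market structures, and \cite{WB18} shows that more incumbents can reduce welfare when services are bundled. Our fourth result locates the phenomenon of \cite{Nguyen16} exactly within the HetNet model. It differs from the welfare loss in \cite[Sec.~VII]{CBHS16}, where the unlicensed band is taken out of the licensed one.

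Several of the underlying ideas come from economics. That market power can offset an externality goes back at least to \cite{Buchanan69}, and \cite{CMS86} uses this to find the optimal number of identical firms exploiting a commons. Our benchmark resembles second-best pricing beside an untolled road \cite{VNR96}. Reference \cite{SS99} shows that treating identical Cournot firms unequally can raise welfare, through savings in production cost that are absent here. In \cite{ENW10} one large firm and a fringe emerge when capacity is allocated to maximize industry profit.

The bandwidth game is a multimarket Cournot game \cite{BGK85} with capacity constraints. For linear demands, \cite{CH} characterizes such games by cutoffs on firm size, and finds numerically that social surplus increases with the number of firms. Our equilibrium has a similar cutoff, but the welfare comparison is reversed beyond two firms. The view of a Cournot equilibrium as maximizing a weighted sum of profit and consumer surplus appears in \cite{BV85}.

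Section \ref{sec:model} describes the model, and Section \ref{sec:eq} gives the equilibrium for unequal SPs. Section \ref{sec:opt} finds the optimal divisions, Section \ref{sec:caps} treats equal divisions and caps, and Section \ref{sec:harm} treats additional unlicensed capacity. Section \ref{sec:concl} concludes. Proofs are collected in the appendices.

\section{System Model}\label{sec:model}
\subsection{Network Model}
A \emph{division} of a licensed band of width $B$ consists of a number $N\ge1$ of SPs and holdings $B_1\ge\dots\ge B_N>0$ that sum to $B$. We write
\[
\sigma_i=B_i/B,\qquad F_k=\textstyle\sum_{i>k}B_i
\]
for the share of SP $i$ and the bandwidth held outside the $k$ largest SPs. Thus $F_k=0$ for $k\ge N$. One division is \emph{more concentrated} than another if none of its $F_k$ is larger. This is the majorization order, and any merger increases concentration.

SP $i$ assigns bandwidth $x_i\ge0$ to small-cells and $y_i\ge0$ to macro-cells, with $x_i+y_i\le B_i$. These provide rates $\lambda_SR_0x_i$ and $R_0y_i$, where $R_0>0$ and $\lambda_S>1$. Let $X=\sum_ix_i$ and $Y=\sum_iy_i$. The unlicensed network has total rate $C_U\ge0$, which its users share equally and at no charge.

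\subsection{Market Model}
A mass $N_m>0$ of mobile users can connect only to macro-cells. A mass $N_f>0$ of fixed users can choose any one service. Every user has utility
\[
u(r)=\frac{r^{1-\alpha}}{1-\alpha},\qquad 0<\alpha<1 .
\]
At a price $p$ per unit rate a user buys $r=p^{-1/\alpha}$ and obtains net payoff $\alpha u(r)=u(\kappa r)$, where $\kappa=\alpha^{1/(1-\alpha)}$. A fixed user is therefore indifferent between that service and WiFi at rate $\kappa r$. Define
\[
Q=\frac{C_U}{\kappa\lambda_SR_0},\qquad Z=X+Q,\qquad w=\frac QZ .
\]

Once bandwidth is allocated, prices clear the market. We take this price stage from \cite[Thms.~1 and 5]{CBHS16}, which in our notation give the following. If $\lambda_SZ/N_f\ge Y/N_m$, there is \emph{separate service}. Macro-cells then carry only mobile users, a fraction $w$ of the fixed users is on WiFi, and the prices are
\[
p_M=\Big(\frac{R_0Y}{N_m}\Big)^{-\alpha},\qquad
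p_S=\Big(\frac{\lambda_SR_0Z}{N_f}\Big)^{-\alpha}.
\]
Otherwise there is \emph{mixed service}, and both prices equal
\begin{equation}\label{eq:mixed}
p=\Big(\frac{T}{N_m+N_f}\Big)^{-\alpha},\qquad T=R_0(Y+\lambda_SZ).
\end{equation}
A service with no bandwidth earns nothing.

\subsection{Service Provider Optimization}
The SPs choose $(x_i,y_i)$ simultaneously, each maximizing its revenue $S_i$ at these prices. Under separate service, a unit of bandwidth earns $P_M=R_0p_M$ in macro-cells and $P_S=\lambda_SR_0p_S$ in small-cells, so $S_i=y_iP_M+x_iP_S$. The ratio of these two earnings is
\begin{equation}\label{eq:rho}
\rho=\frac{P_M}{P_S}=\Big(\frac{Z}{\mu Y}\Big)^{\alpha},\qquad
\mu=\frac{N_f}{N_m}\lambda_S^{1/\alpha-1}.
\end{equation}
Separate service holds exactly when $\rho\ge1/\lambda_S$.

\subsection{Regulator Optimization}
Social welfare is the sum of the users' utilities. It equals $\SW=S+V$, where $S$ is total revenue and $V$ is the sum of the users' net payoffs, or user surplus. Under separate service
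\begin{equation}\label{eq:SV}
S=YP_M+XP_S,\qquad V=\frac{\alpha(YP_M+ZP_S)}{1-\alpha}.
\end{equation}
The planner chooses $X$ and $Y$, with $X+Y\le B$, to maximize $\SW$ at the market-clearing prices. We mark its values with a star. The regulator chooses only the division, and obtains the equilibrium welfare $\SW^{\eq}\le\SW^*$. A division is \emph{optimal} if $\SW^{\eq}=\SW^*$. By the \emph{market parameters} we mean $B$, $C_U$, $N_m$, $N_f$, $R_0$ and $\lambda_S$.

\section{Bandwidth Allocation with Unequal SPs}\label{sec:eq}
The equilibrium and the planner's allocation can both be described by one family of functions. For real $\nu\ge1$ and $F\ge0$, let
\begin{equation}\label{eq:g}
g_\nu(X;F)=\nu-\alpha+\alpha w-\rho\Big(\nu-\alpha+\frac{\alpha F}{Y}\Big),
\end{equation}
where $Y=B-X$ and $-Q<X<B$. This function has a negative derivative in $X$, is positive near $X=-Q$, and tends to $-\infty$ as $X\to B$. It therefore has a unique root $\xi_\nu(F)$, which is strictly decreasing in $F$. The root $\xi_\nu(0)$ solves
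\begin{equation}\label{eq:tilt}
\rho=1+\frac{\alpha w}{\nu-\alpha}.
\end{equation}
It is strictly decreasing in $\nu$ if $C_U>0$, and equals $\mu B/(1+\mu)$ for every $\nu$ if $C_U=0$.

Existence and uniqueness of the equilibrium are due to \cite[Thms.~2 and 6]{CBHS16}. The following theorem adds its dependence on the division.

\begin{theorem}[Equilibrium Allocation]\label{thm:eq}
For any division, the equilibrium uses the whole band, has separate service with $\rho\ge1$, and has total small-cell bandwidth
\begin{equation}\label{eq:Xeq}
X^{\eq}=\max\{0,\ \xi_1(F_1),\dots,\xi_N(F_N)\}.
\end{equation}
The individual allocations are
\begin{equation}\label{eq:xi}
x_i=\frac{(B_i-\tau)^+}{1+Y/(\rho Z)},\qquad \tau=\frac{Y(\rho-1)}{\alpha\rho}.
\end{equation}
If $C_U>0$ and $X^{\eq}>0$, then $\tau>0$ and
\begin{equation}\label{eq:Neff}
X^{\eq}=\xi_{\Neff}(0),\qquad \Neff=\sum_{i=1}^N\min\Big\{1,\frac{B_i}{\tau}\Big\}.
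\end{equation}
The planner's unique choice is $X^*=\max\{0,\xi_{1+\alpha}(0)\}$.
\end{theorem}

We call $\Neff$ the effective number of SPs. An SP above the cutoff $\tau$ operates small-cells and counts as one. An SP below it operates macro-cells only and counts as a fraction. For $N$ equal SPs, either all or none operate small-cells, so $X^{\eq}=\max\{0,\xi_N(0)\}$. The planner behaves like $1+\alpha$ equal SPs.

Equation \eqref{eq:tilt} explains this number. Small-cell bandwidth draws users off WiFi and so benefits those who remain. Its social value is $(1+\alpha w)P_S$, so the planner wants $\rho=1+\alpha w$, whereas price-taking SPs would stop at $\rho=1$. Market power works against this bias. An SP depresses the macro-cell price more easily than the small-cell price, because WiFi serves part of the fixed market. It therefore shifts bandwidth toward small-cells. A monopolist shifts too much, and two equal SPs shift too little.

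\begin{corollary}[Concentration]\label{cor:conc}
Passing to a more concentrated division weakly increases $X^{\eq}$ and total revenue, and weakly decreases user surplus.
\end{corollary}

\section{Optimal Division of Licensed Bandwidth}\label{sec:opt}
If $C_U=0$, then Theorem \ref{thm:eq} recovers the known fact that every division is optimal. For $C_U>0$, the planner deploys small-cells if and only if $g_{1+\alpha}(0;0)>0$, that is,
\[
C_U<\Csw=\frac{\kappa N_fBR_0\,[(1+\alpha)\lambda_S]^{1/\alpha}}{N_m},
\]
as in \cite[Sec.~V]{CBHS16}. This is the range in which the two kinds of local access should coexist.

\begin{theorem}[Optimal Division]\label{thm:opt}
Let $0<C_U<\Csw$, and define
\begin{equation}\label{eq:sigma}
\sigma^*=1-\frac{\alpha w^*}{1+\alpha w^*}\cdot\frac{Y^*}{B}.
\end{equation}
{\it 1.} A division is optimal if and only if $\sigma_1=\sigma^*$.\\
{\it 2.} If $\sigma_1\ge\sigma^*$, then SP 1 alone operates small-cells. Among these divisions $\SW^{\eq}$ depends only on $\sigma_1$, and is strictly decreasing in it.\\
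{\it 3.} Among divisions with $\sigma_1\le\sigma^*$, greater concentration weakly increases $\SW^{\eq}$.\\
{\it 4.} As $C_U$ increases from $0$ to $\Csw$, $\sigma^*$ decreases strictly from $1$ to $1/(1+\alpha)$.

If instead $C_U\ge\Csw$, then every division with $\sigma_1\le1/(1+\alpha)$ is optimal.
\end{theorem}

Since $\sigma^*>1/2$, two SPs always suffice to attain the benchmark. No subsidy or restriction on the use of the band is needed. The smaller SP supplies the fraction $\alpha$ in $\Neff=1+\alpha$. By competing for mobile users, it reduces the large SP's incentive to withhold macro-cell bandwidth by just the right amount.

The share $\sigma^*$ is explicit in terms of the fraction $w^*$ of fixed users on WiFi, because
\begin{equation}\label{eq:Ystar}
\frac{Y^*}{B}=\frac{1}{1+\mu(1-w^*)(1+\alpha w^*)^{1/\alpha}} .
\end{equation}
For example, take $\alpha=0.5$, $N_f=N_m$ and $\lambda_S=4$, as in \cite{CBHS16}. Then $\sigma^*\approx0.95$ when $w^*=0.5$, and $\sigma^*\approx0.83$ when $w^*=0.9$.

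For $0<C_U<\Csw$, the optimum can also be reached through a cap. Suppose that shares are capped at $\sigma^*$, and that the SPs trade bandwidth until their total equilibrium revenue is as large as possible. The cap gives $X^{\eq}\le X^*$, and revenue is strictly increasing in $X$ up to $X^*$ by \eqref{eq:dSV}. Trade therefore ends at an optimal division.

By Corollary \ref{cor:conc}, the welfare gained from concentration goes to the SPs, while users as a group lose. A regulator may therefore prefer to give user surplus more weight.

\begin{proposition}[Weighted Objective]\label{prop:theta}
Let $\theta\ge0$ and $C_U>0$, and suppose that the allocation maximizing $S+\theta V$ has $X>0$. A division attains this maximum if and only if $X^{\eq}>0$ and $\Neff=1+\theta\alpha$. Such a division exists, and in any such division at most $\lfloor1+\theta\alpha\rfloor$ SPs operate small-cells.
\end{proposition}

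Hence a second small-cell operator can be optimal only if user surplus receives at least $1/\alpha$ times the weight of revenue.

\section{Equal Divisions and Spectrum Caps}\label{sec:caps}
A regulator may be unwilling to grant one SP more than half of the band, or may not know enough to compute $\sigma^*$. We next measure the resulting loss. Regard welfare as a function of $C_U$, and let $\SW_0$ be its value at $C_U=0$, which is the same for the planner and for every division. For $C_U>0$ define
\[
\Gamma=\frac{\SW^{\eq}(C_U)-\SW_0}{\SW^*(C_U)-\SW_0}.
\]
The denominator is positive (Appendix \ref{app:equal}). Thus $\Gamma$ is the fraction of the attainable \emph{gain from unlicensed access} that the market realizes. It is not a fraction of total welfare.

\begin{theorem}[Realized Gain]\label{thm:equal}
Fix $\alpha$ and $N\ge1$, and let $\gamma_N$ be given by \eqref{eq:gamma}.\\
{\it 1.} For $N$ equal SPs, $\SW^{\eq}-\gamma_N\SW^*$ is nondecreasing in $C_U$. In particular, $\Gamma\ge\gamma_N$.\\
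{\it 2.} For any fixed division among $N$ SPs,
\[
\lim_{C_U\to0^+}\Gamma=1-\frac{1-\gamma_N}{1+\mu}.
\]
{\it 3.} If the $N$ shares are equal, or are fixed with $\sigma_1\le1/(1+\alpha)$, then the infimum of $\Gamma$ over the market parameters is $\gamma_N$.
\end{theorem}

Part 1 says that the guarantee applies to every increment of unlicensed capacity, not only to the total. By part 2, the worst case is approached when unlicensed capacity is scarce and most users are mobile. Table \ref{tab:gamma} lists some values. For large $N$ we have $\gamma_N\sim2/N$, so a very competitive market can dissipate almost all of the gain.

\begin{table}[htbp]
\centering
\caption{Worst-case realized fraction $\gamma_N$}
\label{tab:gamma}
\begin{tabular}{c|ccccc}
 & $N=1$ & $N=2$ & $N=3$ & $N=4$ & $N=10$\\ \hline
$\alpha=0.2$ & $0.94$ & $0.80$ & $0.59$ & $0.46$ & $0.19$\\
$\alpha=0.5$ & $0$ & $0.89$ & $0.64$ & $0.49$ & $0.20$\\
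$\alpha=0.8$ & $-15$ & $0.97$ & $0.70$ & $0.53$ & $0.21$
\end{tabular}
\end{table}

\begin{corollary}[Spectrum Caps]\label{cor:cap}
Fix $\alpha$ and $0<c<1$. Suppose that, for each choice of market parameters, the regulator selects a best division subject to $\sigma_1\le c$. Then the infimum of $\Gamma$ over the market parameters is $\gamma_{\lceil1/c\rceil}$.
\end{corollary}

For instance, a cap of one third guarantees exactly $(5-2\alpha)/(3-\alpha)^2$, which lies between $5/9$ and $3/4$.

\begin{corollary}[Uninformed Regulator]\label{cor:robust}
Suppose that the shares may depend on $\alpha$ but not on the market parameters. The largest achievable value of $\inf\Gamma$ is
\[
\max\{\gamma_1,\gamma_2\}\ \ge\ 2\sqrt2-2\approx0.828,
\]
with equality at $\alpha=1-1/\sqrt2$. It is achieved by a monopoly if $\alpha\le1-1/\sqrt2$, and by an equal duopoly otherwise.
\end{corollary}

If $\alpha$ is also unknown, the equal duopoly still guarantees $\gamma_2>3/4$.

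\section{Unlicensed Capacity with a Dominant SP}\label{sec:harm}
For $\alpha>1/2$ we have $\gamma_1<0$, so under a monopoly free capacity can reduce welfare. The cause is the response identified in \cite[Thm.~3]{CBHS16}. A monopolist meets a small amount of WiFi by moving bandwidth \emph{into} small-cells, at the expense of mobile users. The next theorem shows how much of the band must be held by other SPs to rule out a welfare loss.

\begin{theorem}[Concentration Threshold]\label{thm:harm}
Fix $\alpha$ and the shares, and let
\[
\bar\sigma(\alpha)=2\sqrt{\alpha+\alpha^4}-2\alpha^2 .
\]
If $\alpha\le1/2$ or $\sigma_1\le\bar\sigma(\alpha)$, then $\SW^{\eq}$ is strictly increasing in $C_U$ for all values of the other market parameters. Otherwise there is a ratio $N_f/N_m$ for which $\SW^{\eq}$ is strictly decreasing on an interval of $C_U$.

As $\alpha$ increases from $1/2$ to $1$, $\bar\sigma(\alpha)$ decreases from $1$ to $2\sqrt2-2$.
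\end{theorem}

Only the largest share matters. In particular, if no SP holds more than $82\%$ of the band, then additional unlicensed capacity raises welfare for every $\alpha\in(0,1)$.

\section{Conclusion}\label{sec:concl}
In the HetNet model of \cite{CBHS16}, the division of licensed spectrum affects welfare only when there is unlicensed access. When small-cells and WiFi should coexist, the optimal divisions have one large SP that runs all of the small-cells and faces smaller rivals in the macro-cell market. Equal divisions and spectrum caps forgo part of the gain from unlicensed access, and we have determined the worst-case fraction exactly. We have also found the level of concentration beyond which additional free capacity can be harmful.

These conclusions concern the use of a fixed band by SPs with the same technology, facing users with a common $\alpha$-fair utility. In that setting an SP never leaves bandwidth idle, and its infrastructure is already in place. Concentration can have other costs when investment is a decision, as in \cite{CBHS17b}, or when users differ in their willingness to pay. How the optimal division changes in those settings remains open.

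\appendices

\section{Proof of Theorem \ref{thm:eq} and Corollary \ref{cor:conc}}\label{app:eq}
1. \emph{Shape of the revenue.} For $e\ge0$, the function $v\mapsto v(v+e)^{-\alpha}$ is strictly increasing and strictly concave on $v\ge0$. Under separate service $S_i$ is a positive combination of two such functions, one of $x_i$ and one of $y_i$. Under mixed service it is a positive multiple of such a function of $y_i+\lambda_Sx_i$. The prices agree on the boundary between the two cases. Hence $S_i$ is strictly increasing in each of $x_i$ and $y_i$, and every best response has $y_i=B_i-x_i$.

Along this segment, mixed service holds on an initial (possibly empty) interval of $x_i$. There $S_i$ is strictly increasing, since $\lambda_S>1$. On the rest of the segment $S_i$ is concave, with derivative $P_S\Delta_i$, where
\begin{align}
\Delta_i&=1-\frac{\alpha x_i}{Z}-\rho\Big(1-\frac{\alpha y_i}{Y}\Big)\label{eq:D1}\\
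&=\frac{\alpha\rho}{Y}\Big[B_i-\tau-x_i\Big(1+\frac{Y}{\rho Z}\Big)\Big].\label{eq:D2}
\end{align}

2. \emph{Necessary conditions.} An equilibrium cannot have mixed service, since some SP would have $y_i>0$ and would gain by raising $x_i$. It cannot have $Y=0$, since moving $\epsilon$ to macro-cells would gain a multiple of $\epsilon^{1-\alpha}$ and lose $O(\epsilon)$. So it has separate service with $Y,Z>0$.

Raising $x_i$ preserves separate service, so $\Delta_i\le0$ for each of the $k\ge1$ SPs with $y_i>0$. Summing \eqref{eq:D1} over them and using $X\le Z$ gives $k-\alpha\le\rho(k-\alpha)$. Thus $\rho\ge1>1/\lambda_S$, and small deviations in either direction preserve separate service. An SP with $y_i=0$ would have $\Delta_i<0$ by \eqref{eq:D1}, and would lower $x_i$. Hence every SP has $\Delta_i\le0$, with equality if $x_i>0$. By \eqref{eq:D2} this is \eqref{eq:xi}, and summing over $i$ gives
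\begin{equation}\label{eq:agg}
\sum_{i=1}^N(B_i-\tau)^+=X\Big(1+\frac{Y}{\rho Z}\Big).
\end{equation}

3. \emph{Solution of \eqref{eq:agg}.} Since the $B_i$ are ordered, the left side equals $\max_{0\le k\le N}(B-F_k-k\tau)$, with $F_0=B$. For $k\ge1$, substituting $X/Z=1-w$ and the definition of $\tau$ gives
\begin{equation}\label{eq:id}
B-F_k-k\tau-X\Big(1+\frac{Y}{\rho Z}\Big)=\frac{Y}{\alpha\rho}\,g_k(X;F_k).
\end{equation}
This has the sign of $\xi_k(F_k)-X$. For $k=0$ the left side of \eqref{eq:id} has the sign of $-X$. Equation \eqref{eq:agg} says that the largest of these $N+1$ quantities is zero. It therefore holds if and only if $X$ is given by \eqref{eq:Xeq}.

4. \emph{Sufficiency.} Let $X$ be given by \eqref{eq:Xeq}. Then $g_N(X;0)\le0$, so
\begin{equation}\label{eq:rholb}
\rho\ge1+\frac{\alpha w}{N-\alpha}\ge1
\end{equation}
and $\tau\ge0$. The $x_i$ in \eqref{eq:xi} thus lie in $[0,B_i)$, and they sum to $X$ by step 3. They satisfy $\Delta_i\le0$, with equality if $x_i>0$. By step 1 each of them is a global best response.

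5. \emph{Effective number.} Let $C_U>0$ and $X^{\eq}>0$. Then $\tau>0$ by \eqref{eq:rholb}, and $\Neff\ge1$ because $B_1>\tau$. Subtracting \eqref{eq:agg} from $B$ gives
\begin{equation}\label{eq:Ntau}
\tau\Neff=\frac{Y(\rho-1+w)}{\rho}.
\end{equation}
Hence $\Neff=\alpha+\alpha w/(\rho-1)$, which is \eqref{eq:tilt} with $\nu=\Neff$.

6. \emph{The planner.} We maximize $S+\theta V$ for any $\theta\ge0$. Under mixed service, \eqref{eq:mixed} gives $S=(T-C_U/\kappa)p$ and $V=\alpha Tp/(1-\alpha)$, and both increase strictly with $T$. Under separate service, the expressions \eqref{eq:SV} increase strictly with each of $X$ and $Y$. So a maximizer has $Y=B-X$. It also has separate service, since $T$ then increases with $X$. Differentiating \eqref{eq:SV} with $Y=B-X$ gives
\begin{equation}\label{eq:dSV}
\frac{dS}{dX}=P_S\,g_1(X;0),\qquad \frac{dV}{dX}=\alpha P_S(1-\rho),
\end{equation}
and therefore
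\begin{equation}\label{eq:dW}
\frac{d(S+\theta V)}{dX}=P_S\,g_{1+\theta\alpha}(X;0).
\end{equation}
At $X=\max\{0,\xi_{1+\theta\alpha}(0)\}$ we have $\rho\ge1$. This point thus has separate service, and it is the unique maximizer. Taking $\theta=1$ completes the proof of the theorem.

7. \emph{Corollary \ref{cor:conc}.} For $k>N$ we have $\xi_k(F_k)=\xi_k(0)\le\xi_N(0)$, so the maximum in \eqref{eq:Xeq} may be taken over all $k\ge1$. Greater concentration weakly lowers every $F_k$, and so weakly raises $X^{\eq}$. Every equilibrium has $\rho\ge1$ and $X^{\eq}\le\max\{0,\xi_1(0)\}$. Strictly between two equilibrium values of $X$ we therefore have $\rho>1$ and $g_1(X;0)>0$. The claims about $S$ and $V$ follow from \eqref{eq:dSV}.

\section{Proof of Theorem \ref{thm:opt} and Proposition \ref{prop:theta}}\label{app:opt}
1. Let $0<C_U<\Csw$, so that $X^*=\xi_{1+\alpha}(0)>0$ and $\rho^*=1+\alpha w^*$. For every division and every $k\ge2$,
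\begin{equation}\label{eq:k2}
\xi_k(F_k)\le\xi_2(0)<\xi_{1+\alpha}(0).
\end{equation}
For $k=1$, substituting $\rho^*$ into \eqref{eq:g} gives
\begin{align*}
g_1(X^*;F_1)&=\alpha^2w^*-\alpha(1+\alpha w^*)\frac{F_1}{Y^*}\\
&=\frac{\alpha(1+\alpha w^*)B}{Y^*}\,(\sigma_1-\sigma^*).
\end{align*}
By \eqref{eq:Xeq}, $X^{\eq}-X^*$ therefore has the sign of $\sigma_1-\sigma^*$. By \eqref{eq:dW}, welfare is strictly increasing in $X$ below $X^*$ and strictly decreasing above it. This proves part 1, and together with Corollary \ref{cor:conc} it proves part 3.

2. If $\sigma_1\ge\sigma^*$, then $X^{\eq}=\xi_1(F_1)\ge X^*$. This depends only on $\sigma_1$ and is strictly increasing in it. Moreover, \eqref{eq:Neff} gives $\Neff\le1+\alpha<2$, so only SP 1 is above the cutoff. This proves part 2.

3. By \eqref{eq:rho}, $Z^*/Y^*=\mu(1+\alpha w^*)^{1/\alpha}$. Since $B=Y^*+(1-w^*)Z^*$, we obtain \eqref{eq:Ystar}. The logarithmic derivative of $(1-w)(1+\alpha w)^{1/\alpha}$ is $1/(1+\alpha w)-1/(1-w)$, which is negative on $(0,1)$. So as $w^*$ increases from $0$ to $1$, $Y^*$ increases strictly to $B$, and
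\[
Q=\mu w^*(1+\alpha w^*)^{1/\alpha}\,Y^*
\]
increases strictly from $0$ to $\mu(1+\alpha)^{1/\alpha}B$. The last value corresponds to $\Csw$. Part 4 now follows from \eqref{eq:sigma}.

4. Let $C_U\ge\Csw$. Then $\xi_{1+\alpha}(0)\le0$, and $\rho\ge1+\alpha$ at $X=0$. If $\sigma_1\le1/(1+\alpha)$, then $g_1(0;F_1)=1-\rho(1-\alpha\sigma_1)\le0$. Together with \eqref{eq:k2}, which holds for all $C_U>0$, this gives $X^{\eq}=0=X^*$.

5. For Proposition \ref{prop:theta}, let $\nu=1+\theta\alpha$. By step 6 of Appendix \ref{app:eq}, the maximum is attained exactly when $X^{\eq}=\xi_\nu(0)>0$. By \eqref{eq:Neff}, this is equivalent to $X^{\eq}>0$ and $\Neff=\nu$. Each small-cell operator contributes one to $\Neff$, so there are at most $n=\lfloor\nu\rfloor$ of them.

For existence, evaluate all quantities at $X=\xi_\nu(0)$. By \eqref{eq:tilt},
\[
\nu\tau=Y(\rho-1+w)/\rho<B .
\]
Give $(\nu-n)\tau$ to one SP (omitted if $\nu=n$), and divide the rest equally among $n$ SPs. Each of those $n$ then holds more than $\tau$. Hence $\sum_i\min\{B_i,\tau\}=\nu\tau$, so \eqref{eq:Ntau} holds, and with it \eqref{eq:agg}. Thus $X^{\eq}=\xi_\nu(0)$.

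\section{Proof of Theorem \ref{thm:equal}}\label{app:equal}
1. \emph{Derivatives in $Q$.} Let $W(X,Q)$ denote $S+V$ in \eqref{eq:SV}, with $Y=B-X$. Then
\[
\frac{\partial W}{\partial X}=P_S(1+\alpha w-\rho),\qquad
\frac{\partial W}{\partial Q}=\alpha wP_S .
\]
By the implicit function theorem, each $\xi_\nu(F)$ is continuously differentiable in $Q\ge0$. Both $X^{\eq}$ and $X^*$ are maxima of finitely many such \emph{branches}, including the constant branch $0$. Hence $\SW^{\eq}$ and $\SW^*$ are continuous in $Q$. Each has a right derivative, equal to the derivative of $W$ along some branch that attains the maximum. We denote right derivatives by primes. A continuous function whose right derivative is nonnegative (positive) for all $Q>0$ is nondecreasing (strictly increasing) on $Q\ge0$.

On the branch $0$ we have $W'=\alpha wP_S$. On a branch $\xi_\nu(F)$, put $f=F/Y$, $m=Z/Y$, $\eta=Y'$, and
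\begin{gather*}
A=\nu-\alpha+\alpha w,\qquad D=\nu-\alpha+\alpha f,\\
M=mA(1+f/D).
\end{gather*}
Then $Z'=1-\eta$, $w'=(1-wZ')/Z$ and $f'=-f\eta/Y$. The branch is defined by $A/D=\rho$. Differentiating the logarithm of this equation, using \eqref{eq:rho}, and multiplying by $AZ/\alpha$ gives $1+M\eta=(A+w)(1-\eta)$. Hence
\begin{gather}
\eta=\frac{A+w-1}{A+w+M},\label{eq:eta}\\
W'=P_S\big[\alpha w(1-\eta)+(\rho-1)\eta\big].\label{eq:Wp}
\end{gather}
On each of the planner's two branches, either $X'=0$ or $\partial W/\partial X=0$. So $(\SW^*)'=\alpha w^*P_S^*>0$ for $Q>0$.

2. \emph{Reduction.} Consider $N$ equal SPs and $Q>0$, so that $X^{\eq}=\max\{0,\xi_N(0)\}$. Unstarred quantities now refer to the equilibrium. Put
\[
t=\frac1{N-\alpha},\quad s=1-t,\quad z=\frac{Z^*}{Z},\quad \beta=(1+\alpha)w .
\]
Then $\gamma_N=1-s^2=t(2-t)$. For part 1 it suffices to show that
\[
J:=(\SW^{\eq})'/(\SW^*)'\ge\gamma_N .
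\]
At fixed $Q$, $wP_S$ is proportional to $Z^{-1-\alpha}$. Thus $wP_S=z^{1+\alpha}w^*P_S^*$. On the branch $0$ we have $z\ge1$, and so $J=z^{1+\alpha}\ge1\ge\gamma_N$.

On the branch $\xi_N(0)$ we have $\rho=1+t\alpha w$, $A=\rho/t$ and $M=m\rho/t$. With $E=(1+m)\rho+tw$, equations \eqref{eq:eta} and \eqref{eq:Wp} become
\begin{gather}
\eta=\frac{\rho+tw-t}{E}=s+\frac{t^2\beta-sm\rho}{E},\label{eq:eta2}\\
J=z^{1+\alpha}(1-s\eta).\label{eq:J}
\end{gather}
Dropping the nonnegative term $s^2m\rho/E$ from $1-s\eta$ gives
\begin{equation}\label{eq:L}
J\ge z^{1+\alpha}L,\qquad L=\gamma_N-\frac{st^2\beta}{E}.
\end{equation}

3. \emph{The case $t\ge2$.} Here $N=1$, so $X^{\eq}\ge X^*$ and $z\le1$. Also $s<0$ and $\gamma_N\le0$. Hence $L\ge\gamma_N$, and $J\ge z^{1+\alpha}\gamma_N\ge\gamma_N$.

4. \emph{A lower bound on $z$.} Let $d=1-1/z<1$. Then $w^*=w(1-d)$. Since $Y^*+Z^*=Y+Z$, we also have
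\[
\Big(\frac{\rho}{\rho^*}\Big)^{1/\alpha}=\frac{Y^*}{zY}=1-(1+m)d>0 .
\]
The planner's allocation satisfies $\rho^*\ge1+\alpha w^*$, and $1+\alpha w^*=\rho+\alpha w(s-d)$. Bernoulli's inequality with exponent $1/\alpha$ then gives
\[
\frac{1}{1-(1+m)d}\ge1+\frac{w(s-d)}{\rho}.
\]
Clearing denominators,
\[
d\big[(1+m)(\rho+ws)+w\big]\ge ws+(1+m)wd^2\ge ws .
\]
Define
\[
\hat E=(1+m)(\rho+ws)+tw=E+(1+m)ws .
\]
This is positive, because $\rho+ws=1+w[1-t(1-\alpha)]\ge1$. The preceding inequality reads $d(\hat E+ws)\ge ws$, so $z-1=d/(1-d)\ge ws/\hat E$. Bernoulli's inequality with exponent $1+\alpha$ now gives
\begin{equation}\label{eq:z}
z^{1+\alpha}\ge1+\frac{s\beta}{\hat E}.
\end{equation}

5. \emph{The case $t<2$.} We have $E>\rho+tw=1+t\beta$ and $s>-1$. Hence $L=t\,[1+s(1-t\beta/E)]>0$, and we may multiply \eqref{eq:z} by $L$. By \eqref{eq:L},
\begin{align*}
J-\gamma_N&\ge\Big(1+\frac{s\beta}{\hat E}\Big)\Big(\gamma_N-\frac{st^2\beta}{E}\Big)-\gamma_N\\
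&=\frac{st\beta}{E\hat E}\big[(2-t)E-t\hat E-st\beta\big]\\
&=\frac{s^2t\beta}{E\hat E}\big[2\rho(1+m)-tw(m+\alpha)\big].
\end{align*}
The last bracket is positive, since $tw<2\le2\rho$. This proves part 1.

6. \emph{Part 2.} Fix any division among $N$ SPs. At $Q=0$ we have $\xi_N(0)>0$. We also have $\xi_k(F_k)<\xi_k(0)=\xi_N(0)$ for $k<N$, because $F_k>0$. By continuity, $X^{\eq}=\xi_N(0)$ for all small $Q$, so \eqref{eq:eta2} and \eqref{eq:J} apply. As $Q\to0^+$ we have $w\to0$, $\rho\to1$, $m\to\mu$ and $z\to1$. Hence $\eta\to s/(1+\mu)$ and $J\to1-s^2/(1+\mu)$. By l'H\^opital's rule $\Gamma$ has the same limit.

7. \emph{Part 3.} Letting $\mu\to0$ in part 2 shows that $\inf\Gamma\le\gamma_N$ for any $N$ fixed shares. For equal shares the reverse inequality is part 1. Suppose that $\sigma_1\le1/(1+\alpha)$. If $C_U\ge\Csw$, then $\Gamma=1$ by Theorem \ref{thm:opt}. Otherwise $\sigma_1<\sigma^*$. The division is more concentrated than the equal division among $N$ SPs, so part 3 of Theorem \ref{thm:opt} gives $\Gamma\ge\gamma_N$.

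\section{Proof of Corollaries \ref{cor:cap} and \ref{cor:robust}}
1. Let $N=\lceil1/c\rceil$. The equal division among $N$ SPs respects the cap, so the best permitted division has $\Gamma\ge\gamma_N$.

Conversely, consider the division with $N-1$ shares equal to $c$ and one share equal to $1-(N-1)c\in(0,c]$. It has $F_k=(1-kc)^+B$, so it is more concentrated than every permitted division. For small $C_U>0$ we have $\sigma^*>c$, and Theorem \ref{thm:opt} shows that this division is then a best permitted one. By part 2 of Theorem \ref{thm:equal}, its $\Gamma$ tends to $\gamma_N$ as first $C_U\to0^+$ and then $\mu\to0$.

2. By step 7 of Appendix \ref{app:equal}, any $N$ fixed shares have $\inf\Gamma\le\gamma_N$, with equality for equal shares. It remains to minimize $|N-1-\alpha|/(N-\alpha)$ over $N$. This quantity increases with $N$ for $N\ge2$. For $N=1$ it is $\alpha/(1-\alpha)$, which increases with $\alpha$. For $N=2$ it is $(1-\alpha)/(2-\alpha)$, which decreases with $\alpha$. The two agree at $\alpha=1-1/\sqrt2$, where both equal $\sqrt2-1$. Finally, $1-(\sqrt2-1)^2=2\sqrt2-2$.

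\section{Proof of Theorem \ref{thm:harm}}
We use the notation of step 1 of Appendix \ref{app:equal}, with $Q>0$.

1. \emph{Sign of the derivative.} On the branch $0$ we have $W'>0$. On a branch $\xi_k(F_k)$ that attains the maximum in \eqref{eq:Xeq}, we have $\rho\ge1$ and $\eta<1$. So \eqref{eq:Wp} gives $W'>0$ whenever $\eta\ge0$. By \eqref{eq:eta}, $\eta<0$ requires $A+w<1$. This means that $k=1$ and
\[
h:=\alpha-(1+\alpha)w>0 .
\]
In that case $A+w-1=-h$ and $\rho-1=\alpha(w-f)/D$. Substituting into \eqref{eq:eta} and \eqref{eq:Wp},
\begin{equation}\label{eq:sign}
W'=\frac{\alpha P_S\,[\,wDM+\Phi(w,f)\,]}{D(A+w+M)},
\end{equation}
where
\begin{align*}
\Phi(w,f)&=wD-(w-f)h\\
&=(1+\alpha)w^2-(2\alpha-1+f)w+\alpha f .
\end{align*}
Since $h>0$ implies $w<\alpha$, $\Phi$ is strictly increasing in $f$.

2. \emph{The critical value of $f$.} Let $\alpha>1/2$. As a quadratic in $w$, $\Phi$ has discriminant
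\[
f^2-2(1+2\alpha^2)f+(2\alpha-1)^2 .
\]
Its smaller root is $\bar f=1-\bar\sigma(\alpha)$. This is positive, because the two roots have positive sum and product. Thus $\Phi(w,\bar f)=(1+\alpha)(w-\bar w)^2$, where
\[
\bar w=\frac{2\alpha-1+\bar f}{2(1+\alpha)}=\frac{\alpha+\alpha^2-\sqrt{\alpha+\alpha^4}}{1+\alpha}.
\]
The first form shows that $\bar w>0$, and the second that $\bar w<\alpha/(1+\alpha)$.

3. \emph{Below the threshold.} It suffices to show that $\Phi\ge0$ in \eqref{eq:sign}. If $\alpha\le1/2$, then $\Phi(w,f)\ge\Phi(w,0)>0$. If $\alpha>1/2$ and $\sigma_1\le\bar\sigma(\alpha)$, then $f=F_1/Y\ge1-\sigma_1\ge\bar f$, and so $\Phi(w,f)\ge\Phi(w,\bar f)\ge0$. In both cases $(\SW^{\eq})'>0$ for every $Q>0$.

4. \emph{Above the threshold.} Let $\alpha>1/2$ and $1-\sigma_1<\bar f$. We first record an inequality at the point $(\bar w,\bar f)$, with $\nu=1$. There $0<h<1$ and $\bar wD=(\bar w-\bar f)h$, so $\bar w-\bar f>\bar wD>0$. Also $\bar wD-\bar fA=(1-\alpha)(\bar w-\bar f)>0$. Hence $\bar w-\bar f>\bar fA$. Since $A=1-\alpha+\alpha\bar w$ does not depend on $f$,
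\begin{equation}\label{eq:out}
\bar w-f>fA\qquad\text{for all }0\le f\le\bar f .
\end{equation}

For small $\epsilon>0$, set $X=\epsilon$ and $Q=\epsilon\bar w/(1-\bar w)$. Then $w=\bar w$ and $f=F_1/(B-\epsilon)<\bar f$. Choose $N_f/N_m$, and hence $\mu$, so that $\rho=A/D$ in \eqref{eq:rho}. Then $g_1(X;F_1)=0$, and \eqref{eq:out} gives
\[
\tau=Y(\bar w-f)/A>F_1 .
\]
Every SP other than SP 1 is thus strictly below the cutoff. By \eqref{eq:id}, $g_k(X;F_k)<0$ for $k\ge2$. So $X^{\eq}=\epsilon$, and for nearby $Q$ the maximum in \eqref{eq:Xeq} is attained only by $\xi_1(F_1)$.

As $\epsilon\to0$ we have $M\to0$, while
\[
\Phi(\bar w,f)\to\Phi(\bar w,1-\sigma_1)<\Phi(\bar w,\bar f)=0 .
\]
For small $\epsilon$, \eqref{eq:sign} is therefore negative. By continuity it remains negative on an interval of $Q$.

5. \emph{Range of the threshold.} Write $\bar\sigma(\alpha)=2/\psi(\alpha)$, with $\psi(\alpha)=\alpha+\sqrt{\alpha^2+1/\alpha}$. The square root is the Euclidean norm of the nonnegative convex functions $\alpha$ and $\alpha^{-1/2}$, so $\psi$ is convex. Since $\psi'(1/2)=0$, it increases on $[1/2,1]$, from $2$ to $1+\sqrt2$. Hence $\bar\sigma$ decreases from $1$ to $2\sqrt2-2$.

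\end{document}
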